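\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\inertia}{In}
\let\leq\leqslant
\let\geq\geqslant
\newcommand{\R}{\mathbb{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cJ}{\mathcal{J}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\title{\LARGE\bf Data-Driven Synthesis of Dissipative Systems\\ When Some of the System Matrices Are Known}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the design, from noisy data, of a static state feedback that makes all consistent discrete-time linear systems dissipative with a common positive definite quadratic storage function. Exact linear matrix inequality (LMI) conditions are available when none of the matrices $A,B,C,D$ is known, and when $C$ and $D$ are known. We classify all sixteen choices of known matrices, under the usual inertia condition on the supply rate, two full rank conditions and a strictly satisfied quadratic noise bound. For ten choices there is an exact LMI. If exactly one matrix is known, for instance $D=0$, then in general no LMI describes the solutions in the usual synthesis variables, however many auxiliary variables are allowed. Yet a candidate can be verified exactly in polynomial time, and a solution can be computed in polynomial time whenever one with a prescribed norm bound and margin exists. In the two remaining cases, deciding whether the data are informative is strongly coNP-hard. Both negative results already hold for $\mathcal{H}_\infty$ control with an energy bound on the noise.
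\end{abstract}

\section{Introduction}
Noisy measurements rarely single out one model. The informativity approach \cite{informativity} therefore asks for a controller that works for every system that the measurements cannot exclude. If the noise satisfies a quadratic matrix inequality, this requirement can often be turned into a linear matrix inequality (LMI) without any loss \cite{slemma}.

Dissipativity \cite{willems} is a convenient specification in this setting, because it covers both passivity and $\mathcal{H}_\infty$ performance. Its verification from noisy data was studied in \cite{koch,analysis,huang}. Nguyen and van Waarde \cite{source} solved the state feedback synthesis problem, and dynamic controllers were treated in \cite{kristovic}. The main theorem of \cite{source} has two parts. In one, all four system matrices $A,B,C,D$ are unknown. In the other, $C$ and $D$ are known. Both parts lead to an LMI with a single multiplier.

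There are fourteen other ways of knowing some of the four matrices. For example, one often knows that a plant has no feedthrough, without knowing $C$. This paper asks for which of the sixteen possibilities an exact LMI exists, and for which the problem can be solved efficiently at all.

Prior knowledge has been combined with data before. Exact conditions for quadratic stabilisation with known $B$ appear in \cite{eising}. The multiplier framework of Berberich, Scherer and Allg\"ower \cite{berberich} can encode known blocks, but its conditions are in general only sufficient. Other kinds of prior knowledge are considered in \cite{shakouri,zhang}. In robust control, it is known that scaled small gain tests can be conservative for structured real uncertainty \cite{packard}, and that interval uncertainty, with its growing number of independent blocks, leads to NP-hard problems \cite{nemirovskii}. These results neither exclude other LMIs nor apply to a single noise bound with at most four blocks. To our knowledge, the question above has not been posed.

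Our contributions, under Assumptions \ref{as:S} and \ref{as:data} below, are the following.
\begin{enumerate}
\item For the ten patterns in which the unknown blocks of $\left[\begin{smallmatrix}A&B\\C&D\end{smallmatrix}\right]$ form a rectangle, we give an exact LMI. This is a modest extension of \cite{source,eising}.
\item For each of the other six patterns, we construct data for which no LMI describes the solutions in the variables of \cite{source}, even with auxiliary variables. If only $D=0$ is known, this happens for a plant with one control input and one output.
\item If exactly one matrix is known, we show that exact verification, and design up to a prescribed margin and norm bound, nevertheless take polynomial time. We also give a sufficient LMI.
\item If the known matrices are $A$ and $D$, or $B$ and $C$, we prove that deciding informativity is strongly coNP-hard.
\end{enumerate}

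Section \ref{sec:prelim} collects the tools that we need and Section \ref{sec:problem} states the problem. Section \ref{sec:lemmas} contains five lemmas, from which the classification is derived in Section \ref{sec:main}. An example follows in Section \ref{sec:example}, and Section \ref{sec:concl} concludes.

\subsection{Notation}
We write $\mathbb{S}^n$ for the real symmetric $n\times n$ matrices, which we identify with quadratic forms and order by definiteness. The triple $\inertia(M)$ lists the numbers of negative, zero and positive eigenvalues of $M$. The Euclidean norm is $|\cdot|$ and the spectral norm is $\|\cdot\|$. A \emph{contraction} is a matrix of norm at most one. Some contraction maps $\xi$ to $\eta$ if and only if $|\eta|\leq|\xi|$. The standard basis vectors are $e_1,e_2,\dots$, and $\mathbf{1}$ is the vector of ones. Polynomial time refers to the binary length of a rational input.

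\section{Preliminaries}\label{sec:prelim}
\subsection{Dissipativity and Dualisation}
Consider a system with state $x\in\R^n$, input $w\in\R^d$, next state $x^+=Ax+Ew$ and output $y=Cx+Fw\in\R^p$. It is dissipative with respect to the supply rate given by $S\in\mathbb{S}^{d+p}$, with storage matrix $P\geq0$, if for all $x$ and $w$
\begin{equation}\label{eq:diss}
(x^+)^TPx^+-x^TPx\leq\mat{w\\y}^TS\mat{w\\y}.
\end{equation}
For invertible $S$ and $Q\in\mathbb{S}^n$, let
\begin{align*}
\hat S&\coloneqq\mat{0&-I_p\\I_d&0}S^{-1}\mat{0&-I_d\\I_p&0},\\
R(Q)&\coloneqq\mat{Q&0\\0&0}+\mat{0&I\\E^T&F^T}^T\hat S\mat{0&I\\E^T&F^T}.
\end{align*}
The following is \cite[Proposition 4]{analysis}, with the terms regrouped.
\begin{proposition}\label{prop:dual}
Let $\inertia(S)=(p,0,d)$ and $Q>0$. Then $P=Q^{-1}$ satisfies \eqref{eq:diss} if and only if
\[
R(Q)-\mat{A\\C}Q\mat{A\\C}^T\geq0.
\]
\end{proposition}

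\subsection{Quadratic Constraints and Convex Optimisation}
One quadratic constraint is handled by the S-lemma \cite{polik}.
\begin{proposition}\label{prop:S}
Let $M,N\in\mathbb{S}^k$, where $N$ has a positive eigenvalue. Then $v^TNv\geq0$ implies $v^TMv\geq0$ if and only if $M-\alpha N\geq0$ for some $\alpha\geq0$.
\end{proposition}

For several constraints we use a theorem of Grigoriev and Pasechnik \cite{grigoriev}, which extends work of Barvinok \cite{barvinok}. Bienstock \cite{bienstock} used the latter in a similar way for trust region problems.
\begin{proposition}\label{prop:GP}
For fixed $k$, one can decide in polynomial time whether $k$ rational polynomials of degree at most two, in any number of variables, have a common real zero.
\end{proposition}

The next statement is a special case of \cite[Theorem 4.3.13]{gls}.
\begin{proposition}\label{prop:GLS}
Let $\mu\colon\R^k\to\R$ be concave and given by an oracle that evaluates it at rational points to any requested accuracy. Given rational $r,\eta>0$, one can compute in oracle-polynomial time a rational $z$ with $\mu(z)\geq\max_{|z'|\leq r}\mu(z')-\eta$.
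\end{proposition}

\subsection{Sets Described by LMIs}
A set is a \emph{spectrahedral shadow} if it has the form $\{z\mid\mathcal{A}(z,z')\geq0\text{ for some }z'\}$, where $\mathcal{A}$ is an affine map into symmetric matrices of any finite size. Strict inequalities give nothing more, since $X>0$ if and only if $\left[\begin{smallmatrix}X&I\\I&X'\end{smallmatrix}\right]\geq0$ for some $X'$. Affine preimages of spectrahedral shadows are spectrahedral shadows. The following fact goes back to \cite{gouveia,scheiderer,fawzi}. We include a proof of the version that we need.
\begin{proposition}\label{prop:sos}
Let $\mathcal{F}\subseteq\mathbb{S}^k$ be a nonempty spectrahedral shadow and let $\xi\colon\R^l\to\R^k$ be a polynomial map such that $\xi(x)^T\Psi\xi(x)\geq0$ for all $x$ and all $\Psi\in\mathcal{F}$. Then there is a finite-dimensional space $\mathcal{U}$ of functions on $\R^l$, all analytic on a common dense open set, such that each $\xi^T\Psi\xi$ with $\Psi\in\mathcal{F}$ is a sum of squares of elements of $\mathcal{U}$.
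\end{proposition}
\begin{proof}
Let $\mathcal{A}(\Psi,z')\geq0$ describe $\mathcal{F}$. Restrict $\mathcal{A}$ to the affine hull of its feasible set and remove the common kernel, so that the LMI becomes strictly feasible. By semidefinite duality, for each $x$ there are a square matrix $Y(x)$ and a number $c(x)$ such that
\[
\xi(x)^T\Psi\xi(x)=\tr\big(Y(x)^T\mathcal{A}(\Psi,z')Y(x)\big)+c(x)^2
\]
on this affine hull. The functions $Y$ and $c$ can be chosen semialgebraic, and are then analytic on a dense open set \cite{bcr}. Let $\mathcal{U}$ be spanned by $c$ and the entries of $Y$. For feasible $(\Psi,z')$, the trace is the sum of the squared entries of $\mathcal{A}(\Psi,z')^{1/2}Y(x)$.
\end{proof}

\section{Problem Formulation}\label{sec:problem}
The data are generated by the system
\begin{align*}
x(t+1)&=A_sx(t)+B_su(t)+Ew(t),\\
y(t)&=C_sx(t)+D_su(t)+Fw(t),
\end{align*}
where $u(t)\in\R^m$ and the matrices $E$ and $F$ are known. The samples at times $0,\dots,T-1$ form the columns of $X_-$, $U_-$, $Y_-$ and $W_-$, and $X_+$ contains $x(1),\dots,x(T)$. We abbreviate
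\[
Z_-\coloneqq\mat{X_-\\U_-},\quad Z_+\coloneqq\mat{X_+\\Y_-},\quad G\coloneqq\mat{E\\F},
\]
and represent a system by
\[
\Theta=\mat{\Theta_{11}&\Theta_{12}\\\Theta_{21}&\Theta_{22}}=\mat{A&B\\C&D}.
\]
The true system is $\Theta_s$. The noise is not measured, but for a given $\Phi\in\mathbb{S}^{d+T}$ with lower right $T\times T$ block $\Phi_{22}<0$ it satisfies
\begin{equation}\label{eq:noise}
\mat{I&W_-}\Phi\mat{I&W_-}^T\geq0.
\end{equation}
Let $\Sigma$ be the set of all $\Theta$ such that $Z_+=\Theta Z_-+GW_-$ for some solution $W_-$ of \eqref{eq:noise}.
\begin{assumption}\label{as:S}
We have $\inertia(S)=(p,0,d)$.
\end{assumption}
\begin{assumption}\label{as:data}
Both $Z_-$ and $G$ have full row rank, and the true noise satisfies \eqref{eq:noise} strictly.
\end{assumption}

Assumption \ref{as:data} makes $\Sigma$ compact, with $\Theta_s$ in its interior. It takes the place of the rank and nonempty interior assumptions of \cite{source}.

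A \emph{pattern} is a subset $\cK\subseteq\{A,B,C,D\}$, which lists the known matrices. Let $\Sigma_\cK$ consist of all $\Theta\in\Sigma$ that agree with $\Theta_s$ in these blocks.
\begin{definition}
A pair $(Q,L)\in\mathbb{S}^n\times\R^{m\times n}$ is a \emph{certificate} if $Q>0$ and, with $K=LQ^{-1}$ and $P=Q^{-1}$, the system $(A+BK,E,C+DK,F)$ satisfies \eqref{eq:diss} for all $\Theta\in\Sigma_\cK$. The set of certificates is denoted by $\mathcal{C}_\cK$. The data are \emph{informative for closed-loop dissipativity given $\cK$} if $\mathcal{C}_\cK$ is nonempty.
\end{definition}
\begin{remark}
Singular storage matrices are allowed in \cite{source}, whereas we require $P>0$. For $\cK=\varnothing$ this makes no difference \cite[Lemma 3]{source}. We also use $Y_-$ for every pattern, while \cite{source} does not use it when $C_s$ and $D_s$ are known.
\end{remark}

We divide the sixteen patterns into three classes.
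\begin{itemize}
\item A pattern is \emph{rectangular} if the unknown blocks are the $\Theta_{ij}$ with $(i,j)\in\cI\times\cJ$, for some $\cI,\cJ\subseteq\{1,2\}$. These are $\varnothing$, $\{A,B\}$, $\{C,D\}$, $\{A,C\}$, $\{B,D\}$ and the five patterns with at least three elements. If all blocks are known, we take $\cI=\cJ=\varnothing$.
\item The four patterns with one element are \emph{triangular}.
\item The patterns $\{A,D\}$ and $\{B,C\}$ are \emph{diagonal}.
\end{itemize}

By Proposition \ref{prop:dual} and a Schur complement, a pair with $Q>0$ is a certificate if and only if
\[
M(\Theta)\coloneqq\mat{R(Q)&\Theta\mat{Q\\L}\\[2mm]\mat{Q&L^T}\Theta^T&Q}\geq0
\]
for all $\Theta\in\Sigma_\cK$. Hence $\mathcal{C}_\cK$ is convex for every pattern. The \emph{margin} of a pair is the concave function
\[
\mu(Q,L)\coloneqq\min_{\Theta\in\Sigma_\cK}\lambda_{\min}(M(\Theta)).
\]

We ask whether $\mathcal{C}_\cK$ is a spectrahedral shadow, and how hard it is to compute with it. An instance consists of the data, $G$, $\Phi$, $S$ and the known blocks. Besides deciding informativity, we consider two tasks.
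\begin{itemize}
\item \emph{Verification:} decide whether a given pair is a certificate.
\item \emph{Design:} given $r,\eta>0$, either return a certificate, or correctly report that no pair of norm at most $r$ has margin at least $\eta$. The norm is the Euclidean norm of the free entries.
\end{itemize}
The design task is the sense in which LMIs themselves are known to be solvable in polynomial time.

Our negative results use only \emph{standard instances}, by which we mean
\[
G=I,\quad\Phi=\diag(\Phi_{11},-I),\quad S=\diag(I,-\gamma^{-2}I).
\]
Here the noise model is $W_-W_-^T\leq\Phi_{11}$, the goal is an $\ell_2$-gain of at most $\gamma$, and $R(Q)=\diag(Q-I,(\gamma^2-1)I)$. Write $A_{\rm cl}=A+BK$ and $C_{\rm cl}=C+DK$. Taking first $x=0$ and $Fw=0$, and then $w=0$, we see that \eqref{eq:diss} for the closed loop implies
\begin{equation}\label{eq:nec}
P\leq I,\qquad A_{\rm cl}^TPA_{\rm cl}+\gamma^{-2}C_{\rm cl}^TC_{\rm cl}\leq P.
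\end{equation}

\section{Preliminary Results}\label{sec:lemmas}
Let $\bar\Theta$ be $\Theta_s$ with its unknown blocks replaced by zero, and let $\Xi_s\coloneqq\Theta_s-\bar\Theta$. The matrix
\[
N\coloneqq\mat{G&Z_+-\bar\Theta Z_-\\0&-Z_-}\Phi\mat{G&Z_+-\bar\Theta Z_-\\0&-Z_-}^T
\]
can be computed from the instance. We write $q(v)\coloneqq v^TNv$, where $v=(a,b)$, $a=(a_1,a_2)\in\R^n\times\R^p$ and $b=(b_1,b_2)\in\R^n\times\R^m$. By \cite[Lemma 2]{source},
\begin{equation}\label{eq:qmi}
\bar\Theta+\Xi\in\Sigma\iff q(a,\Xi^Ta)\geq0\ \text{ for all }a.
\end{equation}
Assumption \ref{as:data} gives, for all nonzero $a$ and $b$,
\begin{equation}\label{eq:signs}
q(a,\Xi_s^Ta)>0,\qquad q(0,b)<0.
\end{equation}
In particular, $\inertia(N)=(n+m,0,n+p)$.

The set $\Sigma_\cK$ will matter only through the cone
\[
\mathcal{V}_\cK\coloneqq\{(a,\Xi^Ta)\mid a\in\R^{n+p},\ \bar\Theta+\Xi\in\Sigma_\cK\}.
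\]
To describe it, we define $N'$ as the Schur complement of $N$ that eliminates
\begin{itemize}
\item the variables $a_i$ with $i\notin\cI$, if $\cK$ is rectangular;
\item the variables $a_i$ and $b_{j'}$, if $\Theta_{ij}$ is the only known block.
\end{itemize}
Here and below, $i'\coloneqq3-i$ and $j'\coloneqq3-j$. We pad $N'$ with zeros to the size of $N$ and write $q'(v)\coloneqq v^TN'v$. The next two proofs show that the eliminated blocks are invertible.

\begin{lemma}\label{lem:rect}
Let $\cK$ be rectangular and $\cH\coloneqq\{v\mid b_j=0\text{ for }j\notin\cJ\}$. Then $\mathcal{V}_\cK=\{v\in\cH\mid q'(v)\geq0\}$. Unless all blocks are known, $q'$ takes a positive value on $\cH$.
\end{lemma}
\begin{proof}
Let $a_\cI$ and $b_\cJ$ collect the components with indices in $\cI$ and $\cJ$. If $a\neq0$ and $a_\cI=0$, then $\Xi_s^Ta=0$, so $q(a,0)>0$. Thus the eliminated block is positive definite, and $q'$ is the minimum of $q$ over the eliminated variables. If all blocks are known, then $q'$ vanishes on $\cH=\mathcal{V}_\cK$. Assume that this is not the case.

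If $\Xi$ vanishes outside $\cI\times\cJ$, then $\Xi^Ta$ depends only on $a_\cI$. By \eqref{eq:qmi}, such a $\Xi$ satisfies $\bar\Theta+\Xi\in\Sigma_\cK$ if and only if $q'(a,\Xi^Ta)\geq0$ for all $a$. This proves one inclusion.

By \eqref{eq:signs}, $q'(0,b)<0$ for $b\neq0$ and $q'(a,\Xi_s^Ta)>0$ for $a_\cI\neq0$. Completing the square on $\cH$ gives
\[
q'(v)=|Ua_\cI|^2-|V(b_\cJ-\Xi_0^Ta_\cI)|^2
\]
for some $\Xi_0$ and invertible $U$ and $V$. If $q'(v)\geq0$, choose a contraction $\Delta$ that maps the first of these two vectors to the second. The matrix $\Xi_0^T+V^{-1}\Delta U$ maps $a_\cI$ to $b_\cJ$, and $q'$ is nonnegative on its graph. Hence $v\in\mathcal{V}_\cK$.
\end{proof}

One known matrix leads to exactly two constraints. The last step of the proof is the two-block case of Lance's interpolation theorem for triangular operators \cite{lance}.
\begin{lemma}\label{lem:tri}
If $\cK$ is triangular, then $\mathcal{V}_\cK=\{v\mid q(v)\geq0,\ q'(v)\geq0\}$.
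\end{lemma}
\begin{proof}
Let $\Theta_{ij}$ be known and $\cH_1\coloneqq\{v\mid a_{i'}=0,\ b_j=0\}$. This space is the direct sum of $\{v\in\cH_1\mid a=0\}$ and $\{(a,\Xi_s^Ta)\mid a_{i'}=0\}$. By \eqref{eq:signs}, $q$ is nondegenerate on $\cH_1$, with as many positive eigenvalues as $a_i$ has entries. Let $\cH_2$ be the $q$-orthogonal complement of $\cH_1$. Then $q'(v)$ is the value of $q$ at the component of $v$ in $\cH_2$. We can therefore choose coordinates $(\xi_k,\eta_k)$ on $\cH_k$, $k=1,2$, in which
\[
q=|\xi|^2-|\eta|^2,\qquad q'=|\xi_2|^2-|\eta_2|^2.
\]
Here $\xi=(\xi_1,\xi_2)\in\R^{n+p}$, $\eta=(\eta_1,\eta_2)$, and $\xi_1$ has the size of $a_i$.

Consider the subspaces of dimension $n+p$ on which $q\geq0$. By \eqref{eq:qmi} and \eqref{eq:signs}, they are the graphs $b=\Xi^Ta$ with $\bar\Theta+\Xi\in\Sigma$. They are also the graphs $\eta=\Delta\xi$ of contractions. The intersection of such a subspace with $\cH_1$ is isomorphic both to $\ker\Xi_{ij}^T$ and to $\ker\Delta_{21}$. These two matrices have the same number of columns, so $\Xi_{ij}=0$ if and only if $\Delta_{21}=0$.

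Thus $v\in\mathcal{V}_\cK$ if and only if $\eta=\Delta\xi$ for a contraction with $\Delta_{21}=0$. The conditions $|\eta|\leq|\xi|$ and $|\eta_2|\leq|\xi_2|$ are necessary for this. If they hold, put $e\coloneqq(|\xi_2|^2-|\eta_2|^2)^{1/2}$. There are contractions $\Delta_2$ mapping $\xi_2$ to $(e,\eta_2)$ and $\Delta_1$ mapping $(\xi_1,e)$ to $\eta_1$. Then $\Delta=\diag(\Delta_1,I)\diag(I,\Delta_2)$ is as required.
\end{proof}

For the negative results, we must obtain a prescribed set $\Sigma$ from a single trajectory.
\begin{lemma}\label{lem:data}
Let $\Theta_0=\left[\begin{smallmatrix}A_0&B_0\\C_0&D_0\end{smallmatrix}\right]$ be such that the square matrix $\Upsilon\coloneqq\left[\begin{smallmatrix}A_0&B_0\\0&0\end{smallmatrix}\right]$ of size $n+m$ satisfies $\Upsilon^2=0$. Let $Z_0$ be invertible of size $n+m$ and let $\Pi>0$. Then there are data and a bound $\Phi_{11}$ of a standard instance for which $\Sigma$ is the solution set of
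\begin{equation}\label{eq:ball}
(\Theta-\Theta_0)(Z_0Z_0^T+\Upsilon Z_0Z_0^T\Upsilon^T)(\Theta-\Theta_0)^T\leq\Pi.
\end{equation}
Every strict solution $\Theta_s$ of \eqref{eq:ball} can generate these data with Assumption \ref{as:data} satisfied.
\end{lemma}
\begin{proof}
Let $z_1,\dots,z_{n+m}$ be the columns of $Z_0$ and $T\coloneqq3(n+m)$. Let $(x(t),u(t))$ run through
\[
z_1,\ \Upsilon z_1,\ 0,\ z_2,\ \Upsilon z_2,\ 0,\ \dots,
\]
and put $x(T)\coloneqq0$ and $y(t)\coloneqq C_0x(t)+D_0u(t)$. Then $Z_-Z_-^T$ is the middle factor in \eqref{eq:ball}. A column of $W_0\coloneqq Z_+-\Theta_0Z_-$ can be nonzero only if the same column of $Z_-$ is zero, so $W_0Z_-^T=0$. Hence $W\coloneqq Z_+-\Theta Z_-$ satisfies
\[
WW^T=W_0W_0^T+(\Theta-\Theta_0)Z_-Z_-^T(\Theta-\Theta_0)^T.
\]
Both claims follow with $\Phi_{11}\coloneqq\Pi+W_0W_0^T$.
\end{proof}

The next lemma is the obstruction that we will embed in $\mathcal{C}_\cK$. It is an application of Scheiderer's local method \cite{scheiderer}; see also \cite{fawzi}. The existence of a form like $\phi$ below is to be expected from \cite{bsv}.
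\begin{lemma}\label{lem:shadow}
There are quadratic forms $r_1,r_2$ on $\R^6$, both of inertia $(5,0,1)$, whose common zero set $\mathcal{Z}$ has the following property. A set $\mathcal{F}\subseteq\mathbb{S}^6$ is not a spectrahedral shadow if
\begin{enumerate}
\item[(i)] every form in $\mathcal{F}$ is nonnegative on $\mathcal{Z}$, and
\item[(ii)] every form that is positive on $\mathcal{Z}\setminus\{0\}$ has a positive multiple in $\mathcal{F}$.
\end{enumerate}
\end{lemma}
\begin{proof}
In this proof, $(t,x,y)\in\R\times\R^3\times\R^2$ are coordinates on $\R^6$. For $\nu\geq0$ define
\begin{align*}
\omega_\nu(x)&\coloneqq\big(x_1^2+\nu x_2^2+\nu x_3^2,\ x_2x_3\big),\\
\phi(t,x,y)&\coloneqq(t-y_1)^2+(x_1-y_2)^2+x_2^2+x_3^2-\tfrac12t^2.
\end{align*}

First, we show that $\phi$ is positive at every nonzero solution of $ty=\omega_0(x)$. If $t=0$, then $x_1=0$ and $\phi=|x|^2+|y|^2$. If $t=1$, then
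\[
\phi+\tfrac12\geq(1-x_1^2)^2+(x_1-y_2)^2+2|y_2|.
\]
For $|x_1|\leq1$, the right side is at least $(1-x_1^2)^2+x_1^2\geq\frac34$. For $|x_1|\geq1$, it is at least $2|x_1-y_2|-1+2|y_2|\geq1$.

Second, we show that
\begin{align*}
\phi(1,x,\omega_0(x))={}&\tfrac12-x_1^2+x_1^4-2x_1x_2x_3\\
&+x_2^2x_3^2+x_2^2+x_3^2
\end{align*}
is not a sum of squares of polynomials. Its monomials $x_1^ix_2^jx_3^k$ satisfy $i+2j\leq4$ and $i+2k\leq4$. The monomials of any squared polynomial must then satisfy $i+2j\leq2$ and $i+2k\leq2$. A representation would thus read
\[
|c_1+c_2x_1+c_3x_1^2+c_4x_2x_3+c_5x_2+c_6x_3|^2
\]
with real vectors $c_1,\dots,c_6$. Adding the coefficients of $1$, $x_1^2$, $x_1^4$, $x_1x_2x_3$ and $x_2^2x_3^2$ gives $|c_1+c_3|^2+|c_2+c_4|^2=-\frac12$, which is impossible.

Both properties survive small perturbations within the homogeneous quadratic maps. By compactness, $\phi$ is positive at the nonzero zeros of every map in an open neighbourhood $\mathcal{N}_1$ of $ty-\omega_0(x)$. Since the sums of squares of degree at most four form a closed cone, $\phi(1,x,\omega(x))$ is not a sum of squares for $\omega$ in an open neighbourhood $\mathcal{N}_2$ of $\omega_0$. Fix $\nu>0$ with $ty-\omega_\nu(x)\in\mathcal{N}_1$ and $\omega_\nu\in\mathcal{N}_2$, and let
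\[
r(t,x,y)\coloneqq ty-\omega_\nu(x)-(\nu y_2^2,0).
\]
Let $r_1$ be the first component of $r$. Let $r_2$ be $r_1$ plus a small nonzero multiple of the second component. Both have inertia $(5,0,1)$, and $\mathcal{Z}$ is the zero set of $r$. It contains the points
\[
\xi(x)\coloneqq(1,x,\psi(x)),\quad\psi(x)\coloneqq\omega_\nu(x)+(\nu x_2^2x_3^2,0).
\]

Suppose that a spectrahedral shadow $\mathcal{F}$ satisfies (i) and (ii), and let $\mathcal{U}$ be given by Proposition \ref{prop:sos}. For $\bar x\in\R^3$ and $\epsilon>0$, define the invertible linear map
\[
\tau_\epsilon(t,x,y)\coloneqq t\,\xi(\bar x)+\epsilon\,\xi'(\bar x)x+\epsilon^2(0,0,y),
\]
where primes now denote derivatives. Since $r\circ\xi=0$, the map $\epsilon^{-2}r\circ\tau_\epsilon$ converges, as $\epsilon\to0$, to
\[
\bar r(t,x,y)\coloneqq t\,r'(\xi(\bar x))(0,0,y)+r(\xi'(\bar x)x).
\]
Let $\bar\omega$ be the quadratic term in the Taylor expansion of $\psi$ at $\bar x$. For $\bar x=0$ we have $\bar r=ty-\omega_\nu(x)$ and $\bar\omega=\omega_\nu$. We can therefore fix $\bar x$ such that $\bar r\in\mathcal{N}_1$, $\bar\omega\in\mathcal{N}_2$ and all elements of $\mathcal{U}$ are analytic on a ball around $\bar x$.

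For small $\epsilon$ we have $\epsilon^{-2}r\circ\tau_\epsilon\in\mathcal{N}_1$, so $\phi\circ\tau_\epsilon^{-1}$ is positive on $\mathcal{Z}\setminus\{0\}$. By (ii),
\[
\phi_\epsilon(x)\coloneqq\phi\big(\tau_\epsilon^{-1}\xi(\bar x+\epsilon x)\big)
\]
is a sum of squares of functions $u(\bar x+\epsilon x)$ with $u\in\mathcal{U}$. By Taylor's formula, $\phi_\epsilon(x)\to\phi(1,x,\bar\omega(x))$ uniformly for $|x|\leq1$.

Restrict $\mathcal{U}$ to the ball around $\bar x$, and choose a basis $u_1,\dots,u_l$ adapted to the order of vanishing at $\bar x$. The lowest order Taylor terms $\pi_1,\dots,\pi_l$, of degrees $d_1,\dots,d_l$, are then linearly independent. The vector $u^\epsilon$ with entries $\epsilon^{-d_k}u_k(\bar x+\epsilon x)$ converges uniformly to $\pi$ for $|x|\leq1$, and there $\phi_\epsilon=(u^\epsilon)^TY_\epsilon u^\epsilon$ with $Y_\epsilon\geq0$. Integrate this identity over $|x|\leq1$. Since $\int\pi\pi^T>0$, the matrices $Y_\epsilon$ stay bounded. A limit point $Y\geq0$ gives $\phi(1,x,\bar\omega(x))=\pi^TY\pi$, contradicting $\bar\omega\in\mathcal{N}_2$.
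\end{proof}

Our last lemma shows that fixing two opposite blocks can cut a matrix ball down to nearly a cube of high dimension. Let $n=2k$ with $k\geq2$, let $0<\epsilon\leq\frac12$, and define
\begin{gather*}
c\coloneqq\frac{1-\epsilon^2}{1+\epsilon^2},\quad\theta\coloneqq\frac{2\epsilon}{1+\epsilon^2},\quad H\coloneqq\mat{\Lambda&I\\\Lambda&-I},\\
\Lambda\coloneqq\diag(2I_2,3I_2,\dots,(k+1)I_2).
\end{gather*}
For $\sigma\in\R^k$, let $J(\sigma)$ be block diagonal with blocks $\left[\begin{smallmatrix}0&\sigma_l\\-\sigma_l&0\end{smallmatrix}\right]$.
\begin{lemma}\label{lem:cube}
For $J_1,J_2\in\R^{n\times n}$, consider the inequality
\begin{equation}\label{eq:cube}
\left\|H^{-1}\mat{\theta J_1&cI\\cI&\theta J_2}H\right\|\leq1.
\end{equation}
It holds for $J_1=J_2=J(\sigma)$ with $\sigma\in[-1,1]^k$, and it holds strictly for $\sigma=0$. Conversely, \eqref{eq:cube} implies that $\|J_1-J(\sigma)\|\leq6n^3\epsilon$ for some $\sigma\in[-1,1]^k$.
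\end{lemma}
\begin{proof}
Let $J_\pm\coloneqq(J_1\pm J_2)/2$. The matrix in \eqref{eq:cube} equals $\diag(I,-I)(cI+\theta\Gamma)$, where
\[
\Gamma\coloneqq\mat{\Lambda^{-1}J_+\Lambda&\Lambda^{-1}J_-\\-J_-\Lambda&-J_+}.
\]
As $c^2+\theta^2=1$, inequality \eqref{eq:cube} is equivalent to
\begin{equation}\label{eq:gamma}
c(\Gamma+\Gamma^T)\leq\theta(I-\Gamma^T\Gamma).
\end{equation}
If $J_1=J_2=J(\sigma)$, then $\Gamma=\diag(J(\sigma),-J(\sigma))$ is skew-symmetric of norm $\max_l|\sigma_l|$. This gives the first claim.

Now assume \eqref{eq:gamma}. Denote the entries of $J_+$ by $g_{ij}$, and put $\sigma_l\coloneqq g_{2l-1,2l}$. The diagonal entries of $\Gamma$ in positions $i$ and $n+i$ cancel. Adding these two diagonal entries of \eqref{eq:gamma} for $i=2l$ yields
\[
2\sigma_l^2\leq|\Gamma e_{2l}|^2+|\Gamma e_{n+2l}|^2\leq2.
\]
The $2n$ eigenvalues of $\Gamma+\Gamma^T$ sum to zero and are at most $\theta/c\leq3\epsilon$. So all entries of $\Gamma+\Gamma^T$ have modulus at most $e\coloneqq6n\epsilon$. With $\varrho\coloneqq\Lambda_{jj}/\Lambda_{ii}$, its diagonal blocks give
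\[
|g_{ij}+g_{ji}|\leq e,\qquad|\varrho g_{ij}+\varrho^{-1}g_{ji}|\leq e.
\]
If $\varrho\neq1$, it follows that $|g_{ij}|\leq e/|\varrho-1|\leq(k+1)e$. If $\varrho=1$, the first inequality bounds the $(i,j)$ entry of $J_+-J(\sigma)$ by $e$. The upper right block of $\Gamma+\Gamma^T$ is $\Lambda^{-1}J_--\Lambda J_-^T$. Since $\Lambda\geq2I$, looking at an entry of $J_-$ of largest modulus shows that this modulus is at most $e$. Hence the entries of $J_1-J(\sigma)$ are bounded by $(k+2)e\leq ne$, and its norm by $n^2e$.
\end{proof}

\section{Main Result}\label{sec:main}
Define $\hat N\coloneqq\diag(N,0_{n\times n})$, $\hat N'\coloneqq\diag(N',0_{n\times n})$ and
\[
\hat M\coloneqq\mat{R(Q)&0&\bar\Theta\hat L\\0&0&\hat L\\\hat L^T\bar\Theta^T&\hat L^T&Q},\qquad\hat L\coloneqq\mat{Q\\L}.
\]
These are forms in the variables $(a,b,\zeta)$, where $\zeta\in\R^n$. Parts (a) and (c) of the theorem settle the existence of an exact LMI, and parts (b) and (d) concern complexity.

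\begin{theorem}\label{thm:main}
Consider instances that satisfy Assumptions \ref{as:S} and \ref{as:data}.
\begin{enumerate}
\item[(a)] Let $\cK$ be rectangular. A pair with $Q>0$ is a certificate if and only if there is an $\alpha\geq0$ such that $\hat M-\alpha\hat N'$ is positive semidefinite after the rows and columns of the variables $b_j$ with $j\notin\cJ$ are deleted.
\item[(b)] Let $\cK$ be rectangular or triangular. Then verification and design can be done in polynomial time. For triangular $\cK$, a pair with $Q>0$ is a certificate if, for some $\alpha,\beta\geq0$,
\begin{equation}\label{eq:two}
\hat M-\alpha\hat N-\beta\hat N'\geq0.
\end{equation}
\item[(c)] Let $\cK$ be triangular or diagonal. There is a standard instance with $n=12$, $m=1$ and $p\leq6$ for which $\mathcal{C}_\cK$ is not a spectrahedral shadow. For $\{A\}$, $\{D\}$ and $\{A,D\}$ one can take $p=1$. In all these instances $D_s=0$.
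\item[(d)] Let $\cK$ be diagonal. Then informativity and verification are strongly coNP-hard, and design cannot be done in polynomial time unless $\mathrm{P}=\mathrm{NP}$. This already holds for standard instances with $n=m=p$.
\end{enumerate}
\end{theorem}

\begin{proof}
The value of the form $M(\bar\Theta+\Xi)$ at $(a,\zeta)$ equals the value of $\hat M$ at $(a,\Xi^Ta,\zeta)$. So a pair with $Q>0$ is a certificate if and only if $\hat M$ is nonnegative on $\mathcal{V}_\cK\times\R^n$.

\emph{Part (a).} If all blocks are known, the condition reads $M(\Theta_s)\geq0$. Otherwise, combine Lemma \ref{lem:rect} with Proposition \ref{prop:S} on the space $\cH\times\R^n$.

\emph{Part (b).} Let $\cK$ be triangular. Lemma \ref{lem:tri} shows that \eqref{eq:two} is sufficient. By the same lemma and homogeneity, $\mu(Q,L)<\lambda$ if and only if the three equations
\begin{gather*}
q(v)=s_1^2,\qquad q'(v)=s_2^2,\\
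\mat{v\\\zeta}^T\hat M\mat{v\\\zeta}-\lambda(|a|^2+|\zeta|^2)=-1
\end{gather*}
have a real solution $(v,\zeta,s_1,s_2)$. For rectangular $\cK$, restrict $v$ to $\cH$ and drop the first equation. By Proposition \ref{prop:GP}, solvability can be decided in polynomial time. Taking $\lambda=0$ and checking $Q>0$ solves the verification task.

The lower right block of $N$ is rational and negative definite. Hence the radius of $\Sigma$, and therefore $|\mu(Q,L)|$, is at most $2$ to a polynomial in the input length. Bisection over $\lambda$ thus evaluates $\mu$ to any accuracy in polynomial time. For the design task, apply Proposition \ref{prop:GLS} with accuracy $\eta/2$ and verify the resulting pair. If some pair of norm at most $r$ has margin at least $\eta$, then the computed pair has positive margin and is a certificate. So if verification fails, we may report that no such pair exists.

\emph{Part (c).} We construct an instance in which an affine slice of $\mathcal{C}_\cK$ satisfies the conditions of Lemma \ref{lem:shadow}. Choose $(i,j)$ such that $\Theta_{ij}$ is known and $\Theta_{i'j}$ and $\Theta_{ij'}$ are unknown. For $z=(a,\delta)$ with $\delta=(\delta_1,\delta_2)\in\R^n\times\R^m$, let
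\[
h_1(z)\coloneqq|a_{i'}|^2-|\delta_j|^2,\quad h_2(z)\coloneqq|a_i|^2-|\delta_{j'}|^2.
\]
Define $\alpha_1,\alpha_2,\beta_1,\beta_2\in\{1,2\}$ by
\[
2h_1+h_2=\alpha_1|a_1|^2+\alpha_2|a_2|^2-\beta_1|\delta_1|^2-\beta_2|\delta_2|^2.
\]

By their inertia, the forms of Lemma \ref{lem:shadow} can be written as $r_k(\xi)=(c_k^T\xi)^2-|U_k\xi|^2$ with invertible $U_k\in\R^{6\times6}$. After a linear change of coordinates, $U_1=\beta_1^{-1}I$. Let $n=12$, $m=1$ and
\[
(V_1,V_2)\coloneqq\begin{cases}(U_2,\ c_1^T),\quad p=1,&\text{if }i=j,\\(e_1c_1^T,\ U_2),\quad p=6,&\text{if }i\neq j.\end{cases}
\]
For $\xi\in\R^6$, let $z(\xi)$ have the components
\[
a_1=\mat{0\\V_1\xi},\ a_2=V_2\xi,\ \delta_1=\mat{\beta_1^{-1}\xi\\0},\ \delta_2=c_2^T\xi.
\]
In both cases, $h_1(z(\xi))$ and $h_2(z(\xi))$ equal $r_1(\xi)$ and $r_2(\xi)$ up to order and sign. They therefore vanish together exactly when $\xi\in\mathcal{Z}$.

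Next, we specify the instance. For $\rho>0$, let $B_s=0$, $D_s=0$, $\gamma^2=2+\alpha_2$ and
\begin{gather*}
A_s=\rho\mat{0&0\\V_1&0},\ C_s=\rho\mat{V_2&0},\ K\coloneqq\mat{\beta_2c_2^T&0},\\
\Omega\coloneqq V_1^TV_1+V_2^TV_2+\beta_1^{-1}I+\beta_2c_2c_2^T,\\
Q_0\coloneqq\diag\big((\rho^2\Omega)^{-1},(2+\alpha_1)I_6\big).
\end{gather*}
Fix $\rho<\frac12$ so small that $\|A_s\|<1$ and $(\rho^2\Omega)^{-1}>3I$. Apply Lemma \ref{lem:data} with $\Theta_0=\Theta_s$, $\Pi=\rho^2I$ and $Z_0=(I-\Upsilon\Upsilon^T)^{1/2}$. The middle factor in \eqref{eq:ball} is then $I$, so $\Sigma=\{\Theta\mid\|\Theta-\Theta_s\|\leq\rho\}$.

Let $\mathcal{D}$ be the closed cone of all $z=(a,\delta)$ with $\rho\delta=(\Theta-\Theta_s)^Ta$ for some $\Theta\in\Sigma_\cK$. Then
\begin{equation}\label{eq:sandwich}
\{h_1=h_2=0\}\subseteq\mathcal{D}\subseteq\{h_1\geq0,\ h_1+h_2\geq0\}.
\end{equation}
For the first inclusion, place suitable contractions in the blocks $(i',j)$ and $(i,j')$ of $(\Theta-\Theta_s)/\rho$, and zeros in the other two. The second holds because $(\Theta-\Theta_s)/\rho$ is a contraction whose $(i,j)$ block is zero. Put $O\coloneqq\mat{A_s^T&C_s^T&\rho I&\rho K^T}$. By Proposition \ref{prop:dual}, a pair $(Q,KQ)$ with $Q>0$ is a certificate if and only if
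\[
f_Q(z)\coloneqq a_1^T(Q-I)a_1+(\gamma^2-1)|a_2|^2-z^TO^TQOz
\]
is nonnegative on $\mathcal{D}$.

We now determine the zeros of $f_{Q_0}$ on $\mathcal{D}$. The form $g\coloneqq f_{Q_0}-2h_1-h_2$ has the matrix $\Gamma_0-O^TQ_0O$, where
\[
\Gamma_0\coloneqq\diag\big(Q_0-(1+\alpha_1)I,\ I_p,\ \beta_1I_{12},\ \beta_2\big)>0.
\]
Direct computation gives
\[
O\Gamma_0^{-1}O^T=\rho^2\diag(\Omega,\beta_1^{-1}I),\quad\Gamma_0^{-1}O^T\mat{\xi\\0}=\rho z(\xi).
\]
Thus $Q_0^{-1}-O\Gamma_0^{-1}O^T$ is positive semidefinite with kernel $\R^6\times\{0\}$. Comparing the two Schur complements of $\left[\begin{smallmatrix}\Gamma_0&O^T\\O&Q_0^{-1}\end{smallmatrix}\right]$, we find that $g\geq0$ and that the zeros of $g$ are the vectors $z(\xi)$. Since $f_{Q_0}=g+h_1+(h_1+h_2)$, it follows from \eqref{eq:sandwich} that $f_{Q_0}\geq0$ on $\mathcal{D}$. Its zeros in $\mathcal{D}$ are exactly the $z(\xi)$ with $\xi\in\mathcal{Z}$.

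Finally, for $\Psi\in\mathbb{S}^6$ define
\[
Q_\Psi\coloneqq Q_0-\diag(\rho^{-2}\Omega^{-1}\Psi\Omega^{-1},0),
\]
and let $\mathcal{F}\coloneqq\{\Psi\mid(Q_\Psi,KQ_\Psi)\in\mathcal{C}_\cK\}$. The form $\ell_\Psi\coloneqq f_{Q_\Psi}-f_{Q_0}$ depends linearly on $\Psi$. At $z(\xi)$, the first six entries of $a_1$ vanish and $Oz(\xi)=(\rho\Omega\xi,0)$. Hence
\[
\ell_\Psi(z(\xi))=\xi^T\Psi\xi.
\]
This shows that $\mathcal{F}$ satisfies condition (i) of Lemma \ref{lem:shadow}. If $\Psi$ is positive on $\mathcal{Z}\setminus\{0\}$, then $\ell_\Psi$ is positive at every zero of $f_{Q_0}$ in the compact set $\{z\in\mathcal{D}\mid|z|=1\}$. For small $\lambda>0$ we then have $f_{Q_0}+\lambda\ell_\Psi\geq0$ on $\mathcal{D}$ and $Q_{\lambda\Psi}>0$. This is condition (ii). So $\mathcal{F}$ is not a spectrahedral shadow. Since $\mathcal{F}$ is an affine preimage of $\mathcal{C}_\cK$, neither is $\mathcal{C}_\cK$.

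\emph{Part (d).} Given a simple graph on the vertices $1,\dots,k$ and an integer $\kappa\geq1$, it is NP-complete to decide whether the size $\kappa^*$ of a maximum cut exceeds $\kappa$ \cite{garey}. After adding isolated vertices, we may assume that $k\geq2$ and that both $\kappa$ and the number of edges are less than $n\coloneqq2k$.

Let $U_0\in\R^{n\times n}$ have one row $2(e_{2l-1}-e_{2l'-1})^T$ for each edge $\{l,l'\}$. Its other rows, including the first, are zero. Let $V_0\coloneqq\mathbf{1}e_1^T$. Then
\[
U_0J(\sigma)V_0=u_\sigma e_1^T,\qquad\max_{\sigma\in[-1,1]^k}|u_\sigma|^2=16\kappa^*,
\]
where $u_\sigma\coloneqq U_0J(\sigma)\mathbf{1}$ has first entry zero. Indeed, $|u_\sigma|^2$ is the sum of $4(\sigma_l-\sigma_{l'})^2$ over the edges, and this convex function is maximal at a vertex of the cube. Put
\begin{gather*}
\gamma^2\coloneqq16\kappa+12,\qquad\eta\coloneqq\frac{1}{8\kappa(16\kappa+11)},\\
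\varepsilon_0\coloneqq\frac{\eta}{16\kappa+9},\qquad\epsilon\coloneqq\frac{\varepsilon_0}{63n^5}.
\end{gather*}
The matrices $U\coloneqq U_0+\epsilon I$ and $V\coloneqq V_0+\epsilon I$ are invertible, because rational eigenvalues of integer matrices are integers. With $c$, $\theta$ and $H$ as in Lemma \ref{lem:cube}, let
\[
Z_0\coloneqq\diag(V^{-1},I)H,\quad\Pi_0\coloneqq\diag(\theta^{-1}U,\epsilon I)H.
\]

For $\cK=\{B,C\}$, let $\Theta_0$ have $C_0=I-c\epsilon V$ and zeros elsewhere. For $\cK=\{A,D\}$, let $\Theta_0=0$ and interchange the two block rows of $\Pi_0$. Apply Lemma \ref{lem:data} with $\Pi=\Pi_0\Pi_0^T$. Here $\Upsilon=0$, so $\Sigma$ is given by $\|\Pi_0^{-1}(\Theta-\Theta_0)Z_0\|\leq1$. In the two cases, consider the matrices
\begin{equation}\label{eq:family}
\mat{UJ_1V&\frac{c}{\theta}U\\I&\theta\epsilon J_2}\quad\text{and}\quad\mat{c\epsilon V&\theta\epsilon J_2\\UJ_1V&\frac{c}{\theta}U},
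\end{equation}
respectively. Such a matrix lies in $\Sigma$ if and only if \eqref{eq:cube} holds. Let $\Theta_s$ be the one with $J_1=J_2=0$. Then Assumption \ref{as:data} holds, and $\Sigma_\cK$ consists of the matrices \eqref{eq:family} subject to \eqref{eq:cube}. The number $1/\epsilon$ is an integer bounded by a polynomial in $n$, and $V^{-1}=\epsilon^{-1}(I-V_0/(1+\epsilon))$. Hence all numerators and denominators in the instance are bounded by a polynomial in $n$.

The norms of $U_0$, $U$ and $V$ are at most $3n$. If $\sigma\in[-1,1]^k$ and $\|J_1-J(\sigma)\|\leq6n^3\epsilon$, it follows that
\begin{equation}\label{eq:error}
\|UJ_1V-u_\sigma e_1^T\|+\|c\epsilon V\|\leq54n^5\epsilon+9n\epsilon\leq\varepsilon_0.
\end{equation}

Suppose that the data are informative. Fix $\sigma\in[-1,1]^k$ and write $Y\coloneqq UJ(\sigma)V$. We apply \eqref{eq:nec} to the two systems with $J_1=J_2=\pm J(\sigma)$. For $\{A,D\}$ this gives $\|D_sK\pm Y\|\leq\gamma$, so $\|Y\|\leq\gamma$. For $\{B,C\}$ it gives $\|P^{1/2}(B_sK\pm Y)\|\leq1$, so $\|P^{1/2}Y\|\leq1$. In that case \eqref{eq:nec} at $\Theta_s$ gives $P\geq\gamma^{-2}I$, and again $\|Y\|\leq\gamma$. By \eqref{eq:error},
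\[
4\sqrt{\kappa^*}\leq\gamma+\varepsilon_0<4\sqrt{\kappa+1},
\]
so $\kappa^*\leq\kappa$.

Conversely, suppose that $\kappa^*\leq\kappa$. Take $L=0$ and
\[
Q=\diag\big(1+\tfrac{1}{4\kappa},\ (16\kappa+9)I_{n-1}\big),
\]
so that $R(Q)=\diag(\frac{1}{4\kappa},(16\kappa+8)I_{n-1},(16\kappa+11)I_n)$. Let $\Theta\in\Sigma_\cK$. By Lemma \ref{lem:cube} and \eqref{eq:error}, the first block column of $\Theta$ lies within distance $\varepsilon_0$ of
\[
Y_\sigma\coloneqq\mat{u_\sigma e_1^T\\I}\quad\text{or}\quad Y_\sigma\coloneqq\mat{0\\u_\sigma e_1^T},
\]
respectively, for some $\sigma\in[-1,1]^k$. We have $(1+\frac{1}{4\kappa})|u_\sigma|^2\leq16\kappa+4$, and the first entry of $u_\sigma$ is zero. In both cases, therefore,
\begin{align*}
|R(Q)^{-1/2}Y_\sigma Q^{1/2}x|^2&\leq\frac{16\kappa+4}{16\kappa+8}\,x_1^2+\frac{x^TQx}{16\kappa+11}\\
&\leq\Big(1-\frac{2}{16\kappa+11}\Big)|x|^2.
\end{align*}
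So the matrix on the left has norm at most $1-1/(16\kappa+11)$, and
\[
\mat{R(Q)&Y_\sigma Q\\QY_\sigma^T&Q}\geq\frac{\diag(R(Q),Q)}{16\kappa+11}\geq2\eta I.
\]
This matrix differs from $M(\Theta)$ by at most $\varepsilon_0\|Q\|=\eta$ in norm. Hence $\mu(Q,0)\geq\eta$.

We conclude that the data are informative if and only if $\kappa^*\leq\kappa$, and also if and only if $(Q,0)$ is a certificate. A design algorithm, run with this $\eta$ and $r=n(16\kappa+9)$, returns a certificate in exactly the same case. All claims in (d) follow.
\end{proof}

Part (c) shows that \eqref{eq:two} is not necessary in general, and that no larger LMI-representable class of multipliers can make it so. The hardness of informativity in part (d) persists if singular storage matrices are admitted, since \eqref{eq:nec} needs only $P\geq0$.

\section{Example}\label{sec:example}
A known matrix can always be ignored in order to return to the LMI of \cite{source}. The following standard instance with $n=m=p=1$ shows that this can be costly. Let
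\[
\Theta_s=\mat{10&1\\1&0},\qquad\Phi_{11}=\diag\big(\tfrac{1}{2500},1\big).
\]
Starting from rest, with zero noise, we record $U_-=\mat{1&0}$, $X_-=Y_-=\mat{0&1}$ and $X_+=\mat{1&10}$. The set $\Sigma$ is given by $(\Theta-\Theta_s)(\Theta-\Theta_s)^T\leq\Phi_{11}$.

Suppose first that no matrix is known. Applied to $\Theta_s$, condition \eqref{eq:nec} gives $|10+K|\leq1$. The system obtained from $\Theta_s$ by setting $D=-1$ also lies in $\Sigma$, and it has $C_{\rm cl}=1-K\geq10$. By \eqref{eq:nec}, the data are not informative for any $\gamma<10$.

Now suppose that $D_s=0$ is known. In the variables $a$ and $\delta\coloneqq b-\Theta_s^Ta$, the two forms of Lemma \ref{lem:tri} are
\[
q=\tfrac{1}{2500}a_1^2+a_2^2-\delta_1^2-\delta_2^2,\qquad q'=\tfrac{1}{2500}a_1^2-\delta_2^2.
\]
Take $\gamma=3$, $Q=\frac32$, $L=-15$, $\alpha=4$ and $\beta=996$. After eliminating $\zeta$, inequality \eqref{eq:two} becomes
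\[
\tfrac{1}{10}a_1^2+4a_2^2+4\delta_1^2+1000\delta_2^2\geq\tfrac32(a_2+\delta_1-10\delta_2)^2.
\]
This holds by the Cauchy--Schwarz inequality, because $\frac32(\frac14+\frac14+\frac1{10})<1$. The controller $K=-10$ thus guarantees an $\ell_2$-gain of at most $3$ from the same data.

\section{Conclusions and Discussion}\label{sec:concl}
Under Assumptions \ref{as:S} and \ref{as:data}, the certificates for closed-loop dissipativity admit an LMI description for all data precisely when the unknown blocks form a rectangle. Unless $\mathrm{P}=\mathrm{NP}$, verification and design take polynomial time precisely when the pattern is not diagonal. The difficulty is not monotone in the amount of knowledge. Along the chain $\varnothing\subset\{D\}\subset\{A,D\}\subset\{A,B,D\}$, the problem first has an exact LMI, then is tractable without one, then is coNP-hard, and finally has an exact LMI again.

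Two limits of the result should be noted. Theorem \ref{thm:main}(c) concerns LMIs in $(Q,L)$ and auxiliary variables. It does not address nonlinear changes of variables, which are studied in \cite{lee}. Theorem \ref{thm:main}(b) does not decide informativity without a margin and a norm bound, and its algorithm is not meant to be practical. Faster methods for the triangular patterns would be useful. It would also be interesting to extend the classification to finer block partitions, as they occur in networks, and to noise confined to a proper subspace.

\end{document}
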